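# A Kraft Inequality for the Generic Identifiability of Acyclic Logic Programs with Annotated Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The system ALLPAD recovers the probabilities of a Logic Program with Annotated Disjunctions (LPAD) by requiring that clauses sharing a head atom are never active together. I ask how much overlap can be allowed before the distribution stops determining the probabilities. I consider acyclic ground programs with known clauses and fully observed interpretations, in which the probabilities of each head are positive and sum to one, and no active head properly contains another. Give a clause with $n\ge2$ head atoms the weight $(n-1)/(2^n-2)$. Suppose that the active clauses containing any one atom always have total weight at most 1. Then generic probabilities are determined up to finitely many alternatives. Unless one of two explicit configurations occurs, they are determined uniquely, up to exchanging interchangeable clauses. For programs with empty bodies both configurations are true exceptions, and for every $n$ the inequality admits the largest possible number of clauses on a common head.

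## 1 Introduction

In an LPAD [22], every clause whose body is true selects one of its head atoms at random. An interpretation records which atoms were selected. It does not record which clauses selected them, or how many did.

Riguzzi's systems LLPAD and ALLPAD [19, 20] avoid this loss of information by requiring clauses that share a head atom to have mutually exclusive bodies. For locally stratified programs, each annotation then equals the conditional probability of the atom given the body [20, Theorem 4]. To show the role of mutual exclusion, Section 3 of [20] considers a program with the three clauses

$$a\vee b\vee c.\qquad a\vee c\vee d.\qquad a\vee b\vee d. \tag{1}$$

Here the probability of an interpretation is no longer a product of annotations. This leaves a more basic question open. *Are the annotations still determined by the distribution? If so, how many clauses can overlap before they cease to be?*

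I show that exponentially many can. Mutual exclusion can be replaced by the inequality

$$\sum_{C\text{ active in }I,\ a\in head(C)}\frac{|head(C)|-1}{2^{|head(C)|}-2}\ \le\ 1 \tag{2}$$

for every atom $a$ and possible interpretation $I$, where the sum ranges over disjunctive clauses. It resembles Kraft's inequality for codes.

For acyclic programs without properly nested active heads, (2) implies that generic annotations are determined up to finitely many alternatives. They are determined uniquely, up to the obvious symmetry, unless one of two configurations attaining equality occurs (Theorem 1). Program (1) is uniquely determined in this sense.

The result is sharp (Theorems 2 and 3). For example, take $m$ independent variables with generic distributions on ten values, and observe only the set of values taken. The law of this set determines the $m$ distributions, up to order, exactly when $m\le113$.

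Section 2 fixes the notation and proves two geometric lemmas. Section 3 studies the clauses active in one interpretation. Section 4 proves identifiability and Section 5 proves sharpness. Section 6 discusses earlier work and Section 7 concludes.

## 2 Preliminaries

### 2.1 LPADs

A *structure* $P$ is a finite list of ground clauses. Each clause $C$ has a nonempty finite set of atoms $head(C)$ and a conjunction of literals $body(C)$. It is *definite* if its head has one atom, and *disjunctive* otherwise.

An *annotation* $p$ gives each clause $C$ positive numbers $p_C(a)$, $a\in head(C)$, with sum 1. For a set of atoms $T$, let $p_C(T)=\sum_{a\in T\cap head(C)}p_C(a)$. I use the same notation for sums of coordinates of any vector.

An *instance* is obtained by selecting one head atom in each clause, independently and with these probabilities. The probability that the well founded model of the instance equals $I$ is written $\pi_p(I)$.

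As in [20, Definition 17], $P$ is *acyclic* if atoms can be ranked so that all atoms in a head have the same rank, greater than the rank of every atom in the body. The model of an instance is then two-valued and can be computed rank by rank.

An interpretation $I$ is *possible* if $\pi_p(I)>0$. This does not depend on $p$. A clause is *active* in $I$ if its body is true in $I$. I assume that every clause is active in some possible interpretation, since other clauses have no effect.

### 2.2 Identifiability

**Definition 1 (Identified annotation).** Two clauses are *twins* if they have the same head and are active in the same possible interpretations. Two annotations are *equivalent* if they differ by a permutation of twins. An annotation $p$ is *identified* if every annotation $q$ of $P$ with $\pi_q=\pi_p$ is equivalent to $p$.

An annotation is *generic* if the numbers left after dropping one probability from each head are algebraically independent over $\mathbb Q$. Almost every annotation is generic.

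More generally, a point of an irreducible variety defined over $\overline{\mathbb Q}$ is *generic* if the transcendence degree of its coordinates equals the dimension of the variety. Dominant maps defined over $\overline{\mathbb Q}$ send generic points to generic points. Any two generic points are conjugate under an automorphism of $\mathbb C$ over $\overline{\mathbb Q}$.

### 2.3 Subvarieties of a Torus

Let $G=(\mathbb C^*)^N$, with coordinatewise multiplication and Lie algebra $E=\mathbb C^N$. Let $X\subseteq G$ be irreducible and locally closed. At a smooth point $x$, let $\mathcal T_X(x)\subseteq E$ be the tangent space in the coordinates $d\log y_1,\dots,d\log y_N$. For a subspace $W\subseteq E$, put

$$e_X(W)=\min_x\ \dim(\mathcal T_X(x)\cap W).$$

The minimum is attained on a dense open set.

A smooth point $x$ is *critical* for $\omega\in E^*$ if $\omega$ vanishes on $\mathcal T_X(x)$. The pairs $(x,\omega)$ with $x$ critical for $\omega$ form a vector bundle $\Lambda_X$ over the smooth locus. It is irreducible of dimension $N$. Hence a general $\omega$ has finitely many critical points on $X$.

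The *stabilizer* of a closed subvariety $Z$ is the group $\{g\in G: gZ=Z\}$.

**Lemma 1.** *If a closed irreducible $Z\subseteq G$ has finite stabilizer, then the projection $\Lambda_Z\to E^*$ is dominant.*

*Proof.* Suppose it is not. By the theorem on fibre dimension, each $(z,\omega)\in\Lambda_Z$ lies on an irreducible curve $\Gamma\times\{\omega\}\subseteq\Lambda_Z$. The form $\sum_i\omega_i\,d\log y_i$ vanishes on $\Gamma$.

Some coordinate is nonconstant on $\Gamma$, so it has a zero on the smooth projective model of $\Gamma$. Let $u\in\mathbb Z^N\setminus\{0\}$ list the orders of the coordinates at that point. Taking the residue of the form gives $\omega(u)=0$.

Thus $\Lambda_Z$ is covered by the countably many closed sets $\{\omega(u)=0\}$. Since it is an irreducible complex variety, it equals one of them. The corresponding $u$ lies in $\mathcal T_Z(z)$ for every smooth $z$. So $Z$ is invariant under the one-parameter subgroup generated by $u$, a contradiction. ∎

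Let $X_1,\dots,X_m\subseteq G$ be smooth, irreducible and locally closed, and let $Z$ be the closure of $X_1\cdots X_m$. If $z=x_1\cdots x_m$ is a smooth point of $Z$, then

$$\mathcal T_{X_j}(x_j)\subseteq\mathcal T_Z(z)\quad\text{for all }j, \tag{3}$$

because $zx_j^{-1}X_j\subseteq Z$.

**Lemma 2.** *If $W$ is the Lie algebra of the stabilizer of $Z$, then*

$$\dim Z=\sum_j\dim X_j+\dim W-\sum_j e_{X_j}(W).$$

*Proof.* First let $W=0$. The tuples $(x_1,\dots,x_m,\omega)$ with $(x_1\cdots x_m,\omega)\in\Lambda_Z$ form an irreducible variety of dimension $\sum_j\dim X_j+N-\dim Z$. By Lemma 1 it dominates $E^*$. By (3) each $x_j$ is critical for $\omega$, so the general fibre is finite. The dimension is therefore $N$, as required.

In general, divide $G$ by the identity component of the stabilizer. The image of $Z$ has finite stabilizer and dimension $\dim Z-\dim W$. The image of $X_j$ has dimension $\dim X_j-e_{X_j}(W)$. Apply the first case to smooth dense open subsets of these images. ∎

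## 3 Properties of Overlapping Clauses

**Definition 2 (Context, load).** A *context* is the set of disjunctive clauses active in a possible interpretation. A clause with $n\ge2$ head atoms has *weight* $w_n=(n-1)/(2^n-2)$. The *load* of an atom in a context is the total weight of the clauses of that context having it in the head. The load of $P$ is the largest such number.

The first weights are $1/2,\ 1/3,\ 3/14,\ 2/15$. Inequality (2) says that the load is at most 1.

**Definition 3 (Unnested structure).** $P$ is *unnested* if no possible interpretation has two active clauses, definite ones included, with one head properly contained in the other.

Under mutual exclusion the active heads are disjoint. So $P$ is unnested and has load at most $1/2$.

**Definition 4 (Tight block).** A *full bundle* is a set of exactly $(2^n-2)/(n-1)$ clauses with the same head of $n\ge3$ atoms. A *cycle* is a set of $s\ge3$ clauses with heads $\{a_1,a_2\},\{a_2,a_3\},\dots,\{a_s,a_1\}$, where the $a_i$ are distinct. A *tight block* is a full bundle or a cycle.

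A *double edge* is a pair of clauses with the same two-atom head. It does not count as a tight block.

I first translate the distribution into products of points of a torus. I then prove two facts about the tangent spaces of the factors: distinct ones intersect trivially, and they cannot concentrate in a small subspace.

### 3.1 From Distributions to Products

For a possible $I$ and a set of atoms $T$, let

$$z_{I,T}(p)=\prod_{C\text{ active in }I}(1-p_C(T)).$$

**Lemma 3.** *For acyclic $P$, $\pi_p=\pi_q$ holds iff $z_{I,T}(p)=z_{I,T}(q)$ for all possible $I$ and all $T$.*

*Proof.* Fix $I$ and a rank $\rho$. Consider the event that the random model agrees with $I$ below rank $\rho$. It has positive probability and depends only on selections in heads of lower rank. Given this event, the true atoms of rank $\rho$ are those selected by the clauses of rank $\rho$ that are active in $I$.

If $T$ consists of atoms of rank $\rho$, then $z_{I,T}$ is therefore the conditional probability that no atom of $T$ is true. For general $T$, it is the product of these numbers over the ranks. Conversely, these numbers give the conditional laws by inclusion–exclusion, and the chain rule gives $\pi_p(I)$. ∎

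In particular, equivalent annotations have the same distribution.

Now fix a *family* of heads $H_1,\dots,H_m$, each with at least two atoms and none properly contained in another. Repetitions are allowed. Every context of an unnested structure gives such a family.

Let $\Phi_H$ be the set of nonempty proper subsets of $H$, and let $\Phi=\bigcup_j\Phi_{H_j}$. Take $G=(\mathbb C^*)^\Phi$ and $E=\mathbb C^\Phi$. Let $E_H\subseteq E$ be the coordinate subspace indexed by $\Phi_H$. For a head $H$, put

$$X_H=\{p\in\mathbb C^H:\ p(H)=1,\ p(S)\ne0\text{ for all }\emptyset\ne S\subseteq H\}.$$

Define $\varphi_H:X_H\to G$ by

$$\varphi_H(p)_A=\prod_{T\subseteq A}(1-p(T))^{(-1)^{|A\setminus T|}}\qquad(A\in\Phi_H),$$

with all other coordinates equal to 1. Since $\varphi_H(p)_{\{a\}}=1-p(a)$, this is an embedding. I write $\mathcal T_H(p)$ and $e_H$ for the objects of Section 2.3 attached to its image. The space $\mathcal T_H(p)$ has dimension $|H|-1$ and consists of the vectors $u\in E_H$ given by

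$$u_A=-\sum_{T\subseteq A}(-1)^{|A\setminus T|}\frac{\lambda(T)}{1-p(T)},\qquad \lambda\in\mathbb C^H,\ \lambda(H)=0. \tag{4}$$

The *product map* of the family is $\mu(p_1,\dots,p_m)=\prod_j\varphi_{H_j}(p_j)$. Let $Z$ be the closure of its image.

**Lemma 4.** *If $P$ is acyclic and unnested, then $\pi_p$ determines the value of the product map of every context. If moreover all clauses are disjunctive and have empty bodies, then this value determines $\pi_p$.*

*Proof.* Consider the context of $I$, and let $A\in\Phi$. As $P$ is unnested, $A$ contains no active head. So for $T\subseteq A$, all factors of $z_{I,T}$ are positive, and those from definite clauses equal 1. I claim that

$$\mu_A=\prod_{T\subseteq A}z_{I,T}^{(-1)^{|A\setminus T|}}.$$

If $A\subseteq H_j$, clause $j$ contributes $\varphi_{H_j}(p_j)_A$ to the right side. Otherwise choose $a\in A\setminus H_j$. The contributions of $T$ and $T\cup\{a\}$ then cancel. This proves the claim, and Lemma 3 gives the first statement.

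For the second, $z_{I,T}=0$ if $T$ contains a head. Otherwise Möbius inversion gives $z_{I,T}=\prod_{A\in\Phi,\,A\subseteq T}\mu_A$. ∎

### 3.2 Tangent Spaces

**Lemma 5.** *Let $H,H'$ be heads of the family, $p\in X_H$ and $p'\in X_{H'}$. If $(H,p)\ne(H',p')$, then $\mathcal T_H(p)\cap\mathcal T_{H'}(p')=0$.*

*Proof.* Let $u$ lie in both spaces, with vectors $\lambda,\lambda'$ as in (4).

Suppose $H=H'$. Invert (4) and put $S=H\setminus T$. This gives $\lambda(S)p'(S)=\lambda'(S)p(S)$ for all $S\subseteq H$. Regard the four vectors as linear forms. The quadratic form $\lambda p'-\lambda'p$ vanishes on all 0/1 vectors, so it is zero. The forms $p$ and $p'$ are not proportional, hence $\lambda$ is a multiple of $p$. Since $\lambda(H)=0$, we get $\lambda=0$.

Suppose $H\ne H'$, and choose $a\in H\setminus H'$. Then $u_A=0$ whenever $a\in A$. Taking $A=\{a\}$ gives $\lambda(a)=0$, which settles the case $|H|=2$. If $|H|\ge3$, then for every $b\in H\setminus\{a\}$ the choice $A=\{a,b\}$ gives

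$$\frac{\lambda(b)}{1-p(a)-p(b)}=\frac{\lambda(b)}{1-p(b)}.$$

As $p(a)\ne0$, we get $\lambda(b)=0$. ∎

The next lemma is the source of the weights.

**Lemma 6.** *Let $|H|=n$, let $W\subseteq E$ be a subspace, and put $r=n-1-e_H(W)$. Then $W\cap E_H$ has codimension at most $2^{r+1}-2$ in $E_H$. Consequently*

$$e_H(W)\le w_n\dim(W\cap E_H),$$

*with equality only if $W\cap E_H$ is $0$ or $E_H$.*

*Proof.* Write $H=\{1,\dots,n\}$ and use homogeneous coordinates $p=x/x(H)$. Associate with $\omega\in E_H^*$ the form $\sum_A\omega_A\,d\log\varphi_H(p)_A$. The forms $d\log x(S)$ have poles on distinct hyperplanes, so they are linearly independent. By Möbius inversion, $E_H^*$ is thus identified with

$$\Omega=\Big\{\sum_{\emptyset\ne S\subseteq H}\alpha_S\,d\log x(S):\ \sum_S\alpha_S=0\Big\}.$$

Let $V\subseteq\Omega$ be the annihilator of $W\cap E_H$. At a point $p$, the common kernel of the forms in $V$ is $\mathcal T_H(p)\cap W$. So their values at any point span a space of dimension at most $r$. I will deduce that $\dim V\le2^{r+1}-2$.

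*A basis of $\Omega$.* Let $L=\{v\in\mathbb C^n:v(H)=0\}$, and identify $v\in L$ with $\sum_i v_i\,d\log x_i$. For $B\subseteq H$ with $|B|\ge2$ and $i=\min B$, let

$$g_B=\sum_{i\in S\subseteq B}(-1)^{|B\setminus S|}\log\frac{x(S)}{x_i}.$$

The form $dg_B$ lies in $\Omega$. It equals $d\log x(B)$ plus terms from smaller sets. Hence the $dg_B$, together with a basis of $L$, form a basis of $\Omega$.

*Lowest terms.* The function $g_B$ is the sum of those terms in the expansion of $\log(1+\sum_{l\in B\setminus\{i\}}x_l/x_i)$ that involve every ratio $x_l/x_i$. All its monomials are therefore divisible by

$$M_B=\prod_{l\in B\setminus\{i\}}\frac{x_l}{x_i}=x^{v_B},\qquad v_B=\mathbf 1_B-|B|\,\mathbf 1_{\{i\}}\in L.$$

The coefficient of $M_B$ is $\pm(|B|-2)!$, which is nonzero.

Expand every form as a power series in the variables $t_i=x_{i+1}/x_i$, with coefficients in $L$. Order the monomials by degree and then lexicographically. The $M_B$ are distinct nonconstant monomials in the $t_i$. The lowest term of $dg_B$ is a nonzero multiple of $M_Bv_B$.

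By Gaussian elimination, $V$ has a basis consisting of:

- some number $d_0$ of forms with linearly independent constant terms;
- one form with lowest term $M_Bv_B$ for each $B$ in some collection $\mathcal B$.

Let $U\subseteq L$ be spanned by these constant terms and the $v_B$, $B\in\mathcal B$. Choose $\dim U$ basis forms whose lowest coefficients are independent. Their exterior product has a nonzero lowest term, so their values are independent at some point. Therefore $d_0\le\dim U\le r$.

*Counting.* Let $U_i=\{v\in U:v_1=\dots=v_{i-1}=0\}$. If $B\in\mathcal B$ has minimum $i$, then $v_B\in U_i\setminus U_{i+1}$. Deleting coordinate $i$ is injective on $L$ and turns $v_B$ into a nonzero 0/1 vector.

A space of dimension $d$ projects injectively onto some $d$ coordinates, so it contains at most $2^d-1$ nonzero 0/1 vectors. Thus at most $2^{\dim U_i}-1$ members of $\mathcal B$ have minimum $i$, and none do unless $\dim U_i>\dim U_{i+1}$. It follows that

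$$\dim V=d_0+|\mathcal B|\le r+\sum_{d=1}^r(2^d-1)=2^{r+1}-2.$$

Finally, $2^{r+1}-2$ is strictly convex in $r$ and agrees with $r/w_n$ at $r=0$ and $r=n-1$. Hence

$$\dim(W\cap E_H)\ge\frac{n-1}{w_n}-\frac r{w_n}=\frac{e_H(W)}{w_n}.$$

Equality requires either $r=0$ and $V=0$, or $r=n-1$ and $V=\Omega$. ∎

**Lemma 7.** *If every atom has load at most 1 in the family, then $\sum_j e_{H_j}(W)\le\dim W$ for every subspace $W\subseteq E$. If equality holds for some $W\ne0$, the family contains a tight block or a double edge.*

*Proof.* Choose $\Psi\subseteq\Phi$ of size $\dim W$ such that $W$ projects injectively onto the coordinates in $\Psi$. Then $\dim(W\cap E_{H_j})\le|\Psi\cap\Phi_{H_j}|$. By Lemma 6,

$$\sum_j e_{H_j}(W)\le\sum_j w_{|H_j|}\,|\Psi\cap\Phi_{H_j}|=\sum_{A\in\Psi}\ \sum_{j:\,A\in\Phi_{H_j}}w_{|H_j|}\le|\Psi|.$$

The last step holds because each inner sum is at most the load of any atom of $A$.

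Suppose equality holds and $\Psi\ne\emptyset$. Then every inner sum equals 1. By the equality case of Lemma 6, each $\Phi_{H_j}$ is contained in $\Psi$ or disjoint from it. Let $J$ be the nonempty set of indices of the first kind.

Suppose some $H=H_j$ with $j\in J$ has at least three atoms. Fix $a\in H$. For every $b\in H\setminus\{a\}$ we have $\{a,b\}\in\Psi$, so the heads containing both atoms exhaust the load of $a$. Hence every head containing $a$ contains $H$, and so equals $H$. These heads have total weight 1 and form a full bundle.

Otherwise all heads indexed by $J$ have two atoms. If $a$ lies in one of them, then $\{a\}\in\Psi$. So all heads containing $a$ are indexed by $J$, and there are exactly two of them. The heads indexed by $J$ thus form a 2-regular multigraph, which contains a cycle or a double edge. ∎

## 4 Identifiability

Lemmas 2 and 7 will give finiteness. For uniqueness, I view two factorizations of the same point as a multiplicative relation among the critical points of a single $\omega$. Lemma 5 makes these points too symmetric for such a relation to exist.

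**Lemma 8.** *Suppose that $Z$ has finite stabilizer. Let $p,q\in\prod_jX_{H_j}$, with $p$ generic and $\mu(p)=\mu(q)$. Then $q$ is obtained from $p$ by permuting indices with equal heads.*

*Proof.* The point $z=\mu(p)$ is generic in $Z$, hence smooth. Choose $\omega$ such that $(z,\omega)$ is generic in $\Lambda_Z$. By Lemma 1, $\omega$ is generic in $E^*$.

For each distinct head $H$, let $D_H\subseteq X_H$ be the finite set of critical points of $\omega$. Let $D$ be the disjoint union of these sets, and write $\varphi(\xi)=\varphi_H(\xi)$ for $\xi\in D_H$. By (3), both $p_j$ and $q_j$ belong to $D_{H_j}$. The automorphisms of $\mathbb C$ over $\overline{\mathbb Q}(\omega)$ induce a finite permutation group $\Gamma$ on $D$, which preserves each $D_H$.

I claim that, for any heads $H,H'$, equal or not, $\Gamma$ is transitive on the pairs $(\xi,\eta)\in D_H\times D_{H'}$ with $\xi\ne\eta$.

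Consider all triples consisting of a point of $X_H$, a different point of $X_{H'}$, and an element of $E^*$ for which both are critical. By Lemma 5 they form a vector bundle over an irreducible base, of total dimension $\dim E^*$. Since $\omega$ is generic, every such triple with last entry $\omega$ is a generic point of this variety. Any two of them are therefore conjugate, by an automorphism that fixes $\omega$. This proves the claim. It also shows that each such pair $(\xi,\eta)$ is generic in $X_H\times X_{H'}$.

Call $c\in\mathbb Z^D$ a *relation* if $\prod_\xi\varphi(\xi)^{c(\xi)}=1$ and $c$ sums to zero on each $D_H$. The relations form a $\Gamma$-invariant group. One of them is

$$c(\xi)=|\{j:p_j=\xi\}|-|\{j:q_j=\xi\}|.$$

I must show that $c=0$. Suppose $c$ is nonzero on $D_H$, so that $|D_H|\ge2$. Put

$$R(\xi,\eta)=\sum_{g\in\Gamma}c(g\xi)\,c(g\eta).$$

Every row of $R$ is a relation. Consider a row $\xi\in D_H$.

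- On $D_{H'}$ with $H'\ne H$, it is constant by the claim. It sums to zero there, so it vanishes.
- On $D_H$, it has a value $\alpha>0$ at $\xi$ and a value $\beta$ elsewhere, both independent of $\xi$. It sums to zero, so $\beta<0$.

Subtracting the rows of two distinct points $\xi,\eta\in D_H$ gives $\varphi(\xi)^{\alpha-\beta}=\varphi(\eta)^{\alpha-\beta}$. In particular, $(1-\xi(a))^{\alpha-\beta}=(1-\eta(a))^{\alpha-\beta}$ for $a\in H$. This is impossible, because $(\xi,\eta)$ is generic in $X_H\times X_H$. ∎

**Theorem 1.** *Let $P$ be acyclic and unnested, with load at most 1, and let $p$ be a generic annotation.*

1. *Only finitely many annotations $q$ satisfy $\pi_q=\pi_p$.*
2. *If no context contains a tight block, then $p$ is identified. In particular, this holds when the load is less than 1.*

*Proof.* Let $\pi_q=\pi_p$, and fix a context. By Lemma 4, the restrictions of $p$ and $q$ to it have the same image under $\mu$. Lemmas 2 and 7 give $\dim Z\ge\sum_j\dim X_{H_j}$. So $\mu$ is generically finite, and its fibre through the generic point $p$ is finite. Every disjunctive clause belongs to a context, which proves part 1.

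For part 2, first consider a double edge on $\{a,b\}$ in the context. No other head of the context contains $a$ or $b$. If the two clauses give $a$ the probabilities $t$ and $t'$, then $\mu_{\{b\}}=tt'$ and $\mu_{\{a\}}=(1-t)(1-t')$. These determine $t$ and $t'$ up to order.

Remove all double edges. The remaining coordinates of $\mu$ form the product map of the remaining family. For this family the inequality of Lemma 7 is strict for every $W\ne0$. If its variety $Z$ had infinite stabilizer, Lemma 2 would give $\dim Z>\sum_j\dim X_{H_j}$, which is impossible. So Lemma 8 applies. Thus, in every context, $q$ is obtained from $p$ by permuting clauses with equal heads.

It remains to combine the contexts. The vectors $p_C$ of the disjunctive clauses are distinct. So for each such $C$ there is a unique clause $f(C)$ with the same head and $q_C=p_{f(C)}$. The map $f$ permutes every context. Hence every clause lies on a cycle of $f$, and $f$ is a permutation. A context containing one clause of a cycle contains all of them. So $C$ and $f(C)$ are twins. ∎

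*Example 1.* Program (1) is unnested. The atom $a$ has load 1, the other atoms have load $2/3$, and there is no tight block. Its generic annotations are therefore uniquely determined by the distribution.

## 5 Sharpness

The first theorem of this section shows that both tight blocks are real obstructions. The second treats any number of clauses on a common head.

**Theorem 2.** *Let $P$ be unnested, with empty bodies and load at most 1. If $P$ contains a tight block, there is a nonempty open set of annotations none of which is identified.*

*Proof.* The atoms of a tight block have load 1, so they occur in no other clause. I may therefore assume that $P$ is the block. Then the number of free parameters equals $|\Phi|$.

It suffices to find inequivalent annotations $p,p'$ such that $\mu(p)=\mu(p')$ and the Jacobian of $\mu$ at $p$ is invertible. Indeed, $\mu$ then maps every neighbourhood of $p$ onto a neighbourhood of $\mu(p')$ in $\mathbb R^\Phi$. By Lemma 4, every annotation close to $p'$ has the same distribution as an inequivalent one close to $p$.

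*Cycles.* Let clause $j$ give probability $t_j$ to $a_j$ and $1-t_j$ to $a_{j+1}$, with indices modulo $s$. Then $\mu_{\{a_j\}}=(1-t_j)t_{j-1}$. Take all $t_j=1/3$ for $p$, and all $t_j=2/3$ for $p'$. A vector in the kernel of the Jacobian at $p$ satisfies $dt_j=2\,dt_{j-1}$ around the cycle, so it is zero.

*Full bundles.* Let $H=\{1,\dots,n\}$, $k=n-1$ and $m=(2^n-2)/k$. Put

$$\ell_1=(1,2,1,\dots,1),\qquad \ell_2=(2,3,1,\dots,1),\qquad \ell_3=(3,1,1,\dots,1), \tag{5}$$

and let $p_j=\ell_j/\ell_j(H)$ for $j\le3$. Obtain $p'_j$ by exchanging the first two coordinates of $p_j$, and take $p'_j=p_j$ for $j>3$. For every $S$, the exchange only permutes the three numbers $\ell_j(S)$. So $\mu(p)=\mu(p')$, while $p$ and $p'$ are inequivalent.

I first show that $K=\sum_{j\le3}\mathcal T_H(p_j)$ has dimension $3k$. By (4), after rescaling, a dependence gives vectors $\lambda_j$ with $\lambda_j(H)=0$ and $\sum_j\lambda_j(S)/\ell_j(S)=0$ for all nonempty $S$. Let $\nu_j=\lambda_j-\lambda_j(3)\ell_j$, so that $\nu_j(3)=0$. The sum $\sum_j\nu_j(S)/\ell_j(S)$ does not depend on $S$, and $S=\{3\}$ shows that it is zero.

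Write $\nu(i)=(\nu_1(i),\nu_2(i),\nu_3(i))$. The equations for the following sets give:

| Sets $S$ | Consequence |
|---|---|
| $\{1\}$ and $\{1,3\}$ | $\nu(1)\in\mathbb C\,(1,-6,6)$ |
| $\{2\}$ and $\{2,3\}$ | $\nu(2)\in\mathbb C\,(-6,6,1)$ |
| $\{1,2\}$ and $\{1,2,3\}$ | $\nu(1)+\nu(2)\in\mathbb C\,(6,15,-20)$ |

The three vectors have determinant $-207$, so $\nu(1)=\nu(2)=0$. For $i\ge4$, the sets $\{1,i\}$ and $\{1,3,i\}$ give $\nu(i)\in\mathbb C\,(3,-12,10)$. The set $\{i\}$ says that the entries of $\nu(i)$ sum to zero, so $\nu(i)=0$. Thus each $\lambda_j$ is a multiple of $\ell_j$, and hence zero.

If $n=3$, then $m=3$ and the proof is complete. Otherwise $n\ge7$, since $m$ is not an integer for $n=4,5,6$. It remains to choose $p_4,\dots,p_m$. I claim that every subspace $W\subseteq E$ satisfies

$$\dim(K\cap W)+(m-3)\,e_H(W)\le\dim W. \tag{6}$$

This is clear if $e_H(W)=0$. Otherwise $r=k-e_H(W)\le k-1$. Since $k\ge6$,

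$$m-\frac{2^k-2}{k-1}=\frac{(k-2)2^k+2}{k(k-1)}\ge3.$$

By convexity, $2^{r+1}-2\le r(2^k-2)/(k-1)\le(m-3)r$. Lemma 6 now gives

$$\dim W\ge mk-(m-3)r=3k+(m-3)\,e_H(W),$$

which proves (6).

The space $K$ is defined over $\mathbb Q$, so it is the Lie algebra of a subtorus of $G$. Apply Lemma 2 to this subtorus and $m-3$ copies of $\varphi_H(X_H)$. By (6), their product is dense in $G$. Hence $K+\sum_{j>3}\mathcal T_H(p_j)=E$ on a nonempty Zariski open set of tuples $(p_4,\dots,p_m)$. This set contains a real positive tuple, and there the Jacobian is invertible. ∎

**Theorem 3.** *Let $P$ consist of $m$ clauses with empty bodies and the same head of $n\ge2$ atoms.*

1. *A generic annotation shares its distribution with finitely many annotations if $m(n-1)\le2^n-2$, and with a continuum otherwise.*
2. *All generic annotations are identified iff $m(n-1)<2^n-2$ or $(n,m)=(2,2)$.*
3. *All annotations are identified iff $m\le2$.*

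*Proof.* The load is $mw_n$, so the finite case of part 1 follows from Theorem 1. In the other case there are more parameters than coordinates of $\mu$. At a generic annotation the Jacobian has maximal, hence locally constant, rank. The real fibre of $\mu$ therefore has positive dimension, and Lemma 4 applies.

Part 2 follows from part 1 and Theorems 1 and 2.

For part 3, the distribution determines $\prod_jp_j(S)$ for every $S$. If $m\le2$, these values determine the product of the linear forms $p_j$, and hence its normalized factors. If $m\ge3$ and $n\ge3$, the annotations built from (5) are not identified. If $m\ge3$ and $n=2$, use part 1. ∎

Part 3 shows that genericity is needed in Theorem 1. The other two hypotheses cannot be dropped either.

*Example 2 (Nested heads).* Take the clauses $a_1\vee a_2$, $a_3\vee a_4$ and $a_5\vee a_6$, together with six clauses $a_1\vee\dots\vee a_6$. The load is $1/2+30/62<1$. There are 33 free parameters and at most 27 possible interpretations. So a generic annotation shares its distribution with a continuum of others.

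*Example 3 (Local stratification does not suffice).* The structure

$$a\vee x.\qquad b\vee y.\qquad a\vee b\vee c\leftarrow\neg x,\neg y.$$

is locally stratified and unnested, and has load $5/6$. Its last clause is active only when the first two select $a$ and $b$. The probabilities it gives to $a$ and $b$ therefore matter only through their sum.

Theorem 3 might suggest that finiteness always follows from comparing the number of parameters with $|\Phi|$. This fails even if the comparison is made for every subfamily.

*Example 4 (Counting does not suffice).* Take a simple graph with 6 vertices and 13 edges, a new atom $b$, and a clause $b\vee u\vee v$ for each edge $uv$. A subfamily of $s$ edges covering $t$ vertices has $2s$ parameters and $1+2t+s$ coordinates. The first number never exceeds the second, and both equal 26 for the whole family. However,

$$\mu_{\{b\}}^2\prod_u\mu_{\{b,u\}}=\prod_{uv}\big(1-\mu_{\{u,v\}}\big),$$

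because the clause for $uv$ contributes $p(u)p(v)/\big((1-p(u))(1-p(v))\big)$ to each side. So $\dim Z\le25$, and generic fibres are infinite.

## 6 Related Works

The closest result is Riguzzi's [19, 20]. Under mutual exclusion it gives a closed formula for all annotations of locally stratified programs. Theorem 1 gives no formula, and concerns generic annotations of acyclic programs, but it allows exponentially many active clauses per atom. Later systems handle overlapping clauses by treating the selections as hidden variables and applying expectation maximization [16, 4]. I know of no earlier identifiability threshold for overlapping disjunctive heads.

Rückschloß and Weitkämper [21] reconstruct acyclic positive ProbLog programs in a normal form from their dependency graph and distribution. Their clauses have one head atom and are distinguished by their bodies. Here clauses with identical heads and identical bodies can be separated. Generic identifiability is a standard notion for latent variable models [1]. The use of probabilities that sets of atoms are false, as in Lemma 3, is familiar from noisy-or networks [13].

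The variety $Z$ is a Hadamard product [7]. For a common head it is, in suitable coordinates, a Hadamard power of a linear space [6]. Dimensions are known for products of two linear spaces [5] and of generic linear spaces, while the natural formula for more factors fails in general [2]. The linear spaces arising here are not generic, and there can be exponentially many factors. Hadamard products of secant varieties are studied in [3, 18], and local identifiability of a different product model is proved in [12].

Several tools have earlier sources.

- Lemma 1 is a toric counterpart of a theorem of Weissauer on abelian varieties [23]. Lemma 2 is an analogue of Kneser's addition theorem and resembles the formula in [9]. I claim no novelty for these two lemmas.
- The variety $\Lambda_X$ is the likelihood correspondence [15]. The bound on 0/1 vectors in a subspace is commonly credited to Odlyzko [17].
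- Deriving double transitivity from an irreducible incidence variety is classical [14], as is its use against relations among conjugates [8]. Larsen's alternative, as used in [10], suggested passing from pairs to arbitrary products in Lemma 8.
- The triple (5) is the hexagonal switching configuration of discrete tomography [11].

## 7 Conclusion and Future Works

For acyclic unnested LPADs, mutual exclusion is far stronger than generic identifiability requires. Load at most 1 gives finiteness, and it gives uniqueness in the absence of cycles and full bundles. For clauses with empty bodies on a common head, the threshold is exact.

The results assume that the clauses and the exact distribution are known. They give no efficient recovery algorithm and no sample bound. Besides these, two natural problems remain: to treat heads whose probabilities sum to less than one, and to find a combinatorial criterion for loads greater than 1 that accounts for Example 4.
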